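# Learning-Time Guarantees for Incremental Model-based Learners From a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

RTDP-RMAX and RTDP-IE learn to act in a finite Markov Decision Process (MDP) with one Bellman backup per action. Strehl, Li, and Littman showed that both have sample complexity $\tilde O(S^2A/(\epsilon^3(1-\gamma)^6))$. We give a short, complete proof that treats the two algorithms together. The amount by which an agent overestimates its own future return, beyond a fixed tolerance, obeys a one-step inequality, and this inequality directly yields a supermartingale. The proof needs no auxiliary MDP, simulation lemma, or truncation of the horizon. A few more lines improve the bound for RTDP-IE to $\tilde O(S^2A/(\epsilon^2(1-\gamma)^4))$.

## 1 Introduction

This paper concerns the number of mistakes an agent makes while learning to act in an unknown MDP. Model-based learners such as $E^3$ (Kearns & Singh, 2002) and $R_{\max}$ (Brafman & Tennenholtz, 2002) learn efficiently by solving an internal model again and again. Strehl et al. (2006) showed that one backup per action is enough: their algorithms, RTDP-RMAX and RTDP-IE, match the mistake bound that Kakade (2003) proved for $R_{\max}$.

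Such bounds are awkward to prove because a mistake is defined by the agent's entire expected future, including what it has yet to learn. The usual remedy is to freeze the current policy, evaluate it in a second MDP, and compare the two processes over a finite window of time. We instead use the fact that the learner's own expected return satisfies a Bellman equation, however its policy changes. Our contribution is Proposition 1, which converts that equation into a high-probability bound over the whole infinite run. The rest of the proof is an induction, a telescoping sum, and a union bound.

## 2 Definitions and Notation

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite MDP with $0\le\gamma<1$, where $S$ and $A$ also stand for the numbers of states and actions. Each try of a state-action pair $(s,a)$ produces an *outcome* $(r,s')$ from a fixed distribution. The reward $r\in[0,1]$ has mean $R(s,a)$, and the next state $s'$ has law $T(\cdot|s,a)$.

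Write $[x]_+=\max(x,0)$ and $H=1/(1-\gamma)$, so that $1+\gamma H=H$. The *backup* of a function $v$ on states is

$$Bv(s,a)=R(s,a)+\gamma\sum_{s'}T(s'|s,a)\,v(s').$$

The optimal value functions lie in $[0,H]$ and satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

We use two classical inequalities.

- **Hoeffding (1963).** An average of $n$ independent variables in $[0,H]$ exceeds its mean by more than $x>0$ with probability at most $\exp(-2nx^2/H^2)$. The same bound holds for falling short by more than $x$.
- **Ville (1939).** If $Z_1,Z_2,\dots$ is a nonnegative supermartingale with $Z_1\le z$ for a constant $z>0$, then with probability at least $1-\delta$ we have $Z_t\le z/\delta$ for all $t$.

## 3 Problem Definition

The agent starts in an arbitrary state. On timestep $t=1,2,\dots$ it occupies $s_t$, chooses $a_t$ as a function of its history $(s_1,a_1,r_1,\dots,s_t)$, and observes the outcome $(r_t,s_{t+1})$. Let $E_t$ be expectation given this history.

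From time $t$ onward the algorithm acts as a non-stationary policy $\mathcal A_t$, whose value is

$$W_t=V^{\mathcal A_t}(s_t)=E_t\sum_{j\ge0}\gamma^jr_{t+j}\in[0,H].$$

The tower property of conditional expectation gives

$$W_t=R(s_t,a_t)+\gamma E_tW_{t+1}.\tag{1}$$

Timestep $t$ is a *mistake* if $W_t<V^*(s_t)-\epsilon$, and the total number of mistakes is the *sample complexity* (Kakade, 2003). An algorithm is *efficient PAC-MDP* if, with probability at least $1-\delta$, both this number and its computation per timestep are polynomial in $S$, $A$, $1/\epsilon$, $1/\delta$, and $H$.

As is standard (Lattimore & Szepesvári, 2020, Section 4.6), we draw a list of independent outcomes for each pair in advance, and reveal the $i$th entry on the $i$th try. This does not change the law of the run. The history contains only the revealed entries.

## 4 Reinforcement-Learning Algorithms

We take the algorithms in the form analyzed by Strehl et al. (2006, Sections 5.3 and 5.4), with a sample limit $m$ and an update threshold $\epsilon_1$. If $(r^{(i)},s^{(i)})$ is the $i$th entry in the list for $(s,a)$, the backup in the empirical model built from $n$ outcomes is

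$$\hat B_nv(s,a)=\frac1n\sum_{i=1}^n\big(r^{(i)}+\gamma v(s^{(i)})\big).$$

Both algorithms begin with $Q_1\equiv H$ and set $V_t(s)=\max_aQ_t(s,a)$. They act greedily, breaking ties by a fixed rule, so $Q_t(s_t,a_t)=V_t(s_t)$. Let $n_t$ be the number of tries of $(s_t,a_t)$ through timestep $t$, capped at $m$. After observing the outcome, the agent computes

$$q_t=\hat B_{n_t}V_t(s_t,a_t)+b(n_t).$$

If $q_t\le Q_t(s_t,a_t)-\epsilon_1$, it sets $Q_{t+1}(s_t,a_t)=q_t$. No other change is made. The two algorithms differ only in the bonus $b$:

| | $b(n)$ for $n<m$ | $b(m)$ |
|---|---|---|
| RTDP-RMAX | $+\infty$ (no update) | $0$ |
| RTDP-IE | $\beta/\sqrt n$ | $\epsilon_1$ |

Whether or not an update takes place,

$$0\le Q_{t+1}\le Q_t\le H\qquad\text{and}\qquad Q_{t+1}(s_t,a_t)\le q_t+\epsilon_1.\tag{2}$$

## 5 Theoretical Analysis

We first state the guarantee. Next we prove an inequality that holds for every learner, and then we apply it to the two algorithms.

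### 5.1 Learning Efficiently

No mistake is possible when $\epsilon\ge H$, so let $0<\epsilon<H$ and $0<\delta<1$.

**Theorem 1** *Choose $\epsilon_1$, the integer $m$, and (for RTDP-IE) $\beta$ so that*

$$\epsilon_1=\frac{\epsilon}{8H},\qquad m\ge\frac{H^2}{2\epsilon_1^2}\ln\frac{6SA\,2^S}{\delta},\qquad\beta\ge H\sqrt{\frac12\ln\frac{3SAm}{\delta}}.\tag{3}$$

*When RTDP-RMAX or RTDP-IE is run on any MDP, with probability at least $1-\delta$ the number of mistakes is at most*

$$\frac{4H^2}{\epsilon}\Big(SA(m+1)+\ln\frac6\delta\Big).\tag{4}$$

For the least admissible $m$, this bound is

$$O\!\left(\frac{SA\,\big(S+\ln(SA/\delta)\big)}{\epsilon^3(1-\gamma)^6}\right)=\tilde O\!\left(\frac{S^2A}{\epsilon^3(1-\gamma)^6}\right).$$

A timestep costs one backup and one maximization over actions, so both algorithms are efficient PAC-MDP. This is the main result of Strehl et al. (2006, Equation 6 and Proposition 5). The parameters in (3) are theirs, up to constant rescalings of $\epsilon$ and $\delta$.

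### 5.2 General Framework

The next definition compares a value estimate first with the agent's actual expected return, and then with a single backup.

**Definition 1** *Let $U_1,U_2,\dots$ be functions from $S$ to $[0,H]$, with $U_t$ determined by the history at time $t$, and put $U_0=U_1$. For a tolerance $\eta\ge0$, the **excess** $X_t$ and the **charge** $c_t$ are*

$$X_t=\big[U_{t-1}(s_t)-W_t-H\eta\big]_+,\qquad c_t=\big[U_{t-1}(s_t)-BU_t(s_t,a_t)-\eta\big]_+.$$

Both lie in $[0,H]$ and are determined by the history at time $t$. The index $t-1$ ensures that each state is evaluated by a function fixed before that state was drawn.

**Proposition 1** *For any learning algorithm and any $0<\delta<1$, with probability at least $1-\delta$,*

$$\sum_{t\ge1}X_t\le2H\sum_{t\ge1}c_t+2H^2\ln\frac2\delta.$$

**Proof:** Since $BU_t(s_t,a_t)=R(s_t,a_t)+\gamma E_tU_t(s_{t+1})$ and $H\eta=\eta+\gamma H\eta$, Equation 1 gives

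$$U_{t-1}(s_t)-W_t-H\eta=\big(U_{t-1}(s_t)-BU_t(s_t,a_t)-\eta\big)+\gamma E_t\big(U_t(s_{t+1})-W_{t+1}-H\eta\big).$$

Taking positive parts,

$$X_t\le c_t+\gamma E_tX_{t+1}.\tag{5}$$

Put $Y_t=2H-\gamma X_t$ and $g_t=X_t/(2H^2)-c_t/H$. By (5), and because $H\le Y_t\le2H$,

$$E_tY_{t+1}\le2H-X_t+c_t=Y_t-\frac{X_t}{H}+c_t\le Y_t(1-g_t)\le Y_te^{-g_t}.$$

Hence $Z_t=Y_t\exp(g_1+\dots+g_{t-1})$ is a positive supermartingale with $Z_1\le2H$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $2H/\delta$. As $Y_t\ge H$, every partial sum of the $g_t$ is then at most $\ln(2/\delta)$. Multiplying by $2H^2$, rearranging, and passing to the limit gives the claim. □

### 5.3 RTDP-RMAX and RTDP-IE Analysis

We need the lists of outcomes to be typical in the following sense. Section 5.3.1 shows that they are, with high probability.

**Assumption C** *For every pair $(s,a)$:*

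*(i) $|\hat B_mv(s,a)-Bv(s,a)|\le\epsilon_1$ for all $v\in[0,H]^S$;*

*(ii) $\hat B_nV^*(s,a)+b(n)\ge Q^*(s,a)$ for $1\le n<m$.*

Its first consequence is optimism.

**Proposition 2** *Under Assumption C, $Q_t\ge Q^*-H\epsilon_1$ for all $t$.*

**Proof:** The claim holds for $t=1$. If it holds at time $t$, then $V_t\ge V^*-H\epsilon_1$. Using (ii) when $n_t<m$ and (i) when $n_t=m$,

$$q_t\ge\hat B_{n_t}V^*(s_t,a_t)+b(n_t)-\gamma H\epsilon_1\ge Q^*(s_t,a_t)-\epsilon_1-\gamma H\epsilon_1=Q^*(s_t,a_t)-H\epsilon_1.$$

The only new value that can enter the table is $q_t$, so the claim holds at time $t+1$. □

**Proposition 3** *Let $\epsilon_1=\epsilon/(8H)$. If Assumption C holds with probability at least $1-2\delta/3$, then with probability at least $1-\delta$ the number of mistakes is at most (4).*

**Proof:** Apply Proposition 1 with $U_t=V_t$, $\eta=3\epsilon_1$, and $\delta/3$ in place of $\delta$. By the union bound, its conclusion and Assumption C both hold with probability at least $1-\delta$. Fix a run on which they do. If $t$ is a mistake, Proposition 2 gives

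$$X_t\ge V^*(s_t)-W_t-4H\epsilon_1>\epsilon/2.$$

The number $N$ of mistakes therefore satisfies

$$N\le\frac{4H}{\epsilon}\Big(\sum_tc_t+H\ln\frac6\delta\Big).\tag{6}$$

To add up the charges, let $d_t=V_{t-1}(s_t)-Q_{t+1}(s_t,a_t)$. Since the agent is greedy,

$$d_t=(V_{t-1}-V_t)(s_t)+(Q_t-Q_{t+1})(s_t,a_t).$$

Each entry of $V$ and of $Q$ is nonincreasing and stays in $[0,H]$. Thus $d_t\ge0$ and $\sum_td_t\le SH+SAH\le2SAH$.

When $n_t=m$, we combine (2), (i), and $b(m)\le\epsilon_1$ to obtain

$$Q_{t+1}(s_t,a_t)\le q_t+\epsilon_1\le BV_t(s_t,a_t)+3\epsilon_1,$$

so $c_t\le d_t$. At most $SA(m-1)$ timesteps have $n_t<m$, and each of them has $c_t\le H$. Hence $\sum_tc_t\le SAH(m+1)$, and (6) gives (4). □

#### 5.3.1 Sufficient Condition for Assumption C to Hold

Suppose that (3) holds. For a fixed $v\in[0,H]^S$, the quantity $\hat B_nv(s,a)$ is an average of $n$ independent variables in $[0,H]$ with mean $Bv(s,a)$.

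The difference $\hat B_mv(s,a)-Bv(s,a)$ is affine in $v$, so it suffices to check (i) at the $2^S$ corners of the cube $[0,H]^S$. By Hoeffding's inequality, (i) fails for some pair with probability at most

$$2SA\,2^S\exp(-2m\epsilon_1^2/H^2)\le\delta/3.$$

Part (ii) is automatic for RTDP-RMAX. For RTDP-IE, Hoeffding's inequality with $v=V^*$ and $x=\beta/\sqrt n$ shows that it fails for some pair and some $n$ with probability at most

$$SAm\exp(-2\beta^2/H^2)\le\delta/3.$$

Proposition 3 now applies, and Theorem 1 is proved. □

#### 5.3.2 Remarks on the Simplification

The argument of Strehl et al. (2006) follows Kearns and Singh (2002) and Kakade (2003), and its general framework is developed fully by Strehl et al. (2009). It constructs true and empirical known state-action MDPs and relates them by a simulation lemma. It then truncates values at a horizon, couples the learner to a frozen policy, and applies a concentration bound to escapes from windows of that length. The proof above needs none of these five steps.

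Later analyses of other algorithms work directly with Bellman errors or action gaps. Zhang et al. (2021) clip the Bellman error, much as $c_t$ does. They unroll it along the frozen greedy policy up to a horizon, and must control how often that policy changes. Dong et al. (2020) treat the non-stationary policy by truncating the horizon, sorting errors into dyadic levels, and splitting time into residue classes. Sums of suboptimality in excess of a tolerance appear as the "total cost of exploration" of Pazis and Parr (2016).

The closest argument we know is the regret analysis of He et al. (2021), who sum a one-step recursion for $V_t(s_t)-W_t$. They bound the noise by Azuma's inequality. The resulting term grows with the length of the run, so it gives no finite mistake bound. Our point is that the recursion survives taking positive parts, as in (5), and that the potential $Y_t$ then absorbs the noise for all time.

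The supporting steps are known. Exponential supermartingales are a standard tool. Efroni et al. (2019) pay for RTDP's errors with the total decrease of its values, in episodic problems. The optimism induction follows Strehl and Littman (2008), and the corner argument is the usual route to the $L_1$ deviation bound of Weissman et al. (2003).

### 5.4 Further Consequences

Theorem 1 does not depend on this section. Its proof charged the full amount $H$ to each of the first $m-1$ tries of a pair. RTDP-IE already learns from those tries, so it can be charged less.

**Proposition 4** *Give $m$ and $\beta$ the least values allowed by (3), and let $L=S+\ln(SAm/\delta)$. With probability at least $1-2\delta$, the number of mistakes made by RTDP-IE is*

$$O\!\left(\frac{SAL}{\epsilon^2(1-\gamma)^4}\right)=\tilde O\!\left(\frac{S^2A}{\epsilon^2(1-\gamma)^4}\right).$$

**Proof:** Let $\kappa=H\sqrt{\frac12\ln(SAm2^S/\delta)}$. By the corner argument, with probability at least $1-\delta$ we have $\hat B_nv\le Bv+\kappa/\sqrt n$ for all $1\le n<m$ and all $v\in[0,H]^S$. Intersect this event with the one used in Proposition 3.

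For $n_t<m$, (2) now gives $c_t\le d_t+(\beta+\kappa)/\sqrt{n_t}$. For $n_t=m$ we still have $c_t\le d_t$. Since $\sum_{n=1}^{m-1}n^{-1/2}\le2\sqrt m$,

$$\sum_tc_t\le2SAH+2SA(\beta+\kappa)\sqrt m.$$

Substitute this into (6), with $\beta+\kappa=O(H\sqrt L)$ and $\sqrt m=O(H^2\sqrt L/\epsilon)$. □

Equal or better rates are known for other algorithms (Lattimore & Hutter, 2012; Pazis et al., 2016; Ma & Lee, 2026).

We can also recover the general framework of Strehl et al. (2006, Proposition 1). We state it with action values in $[0,H]$, a boundedness condition that their proof uses implicitly.

**Proposition 5** *Consider any greedy algorithm with action values $Q_t$ in $[0,H]$, greedy policies $\pi_t$, and sets $K_t$ of pairs determined by the history. Suppose $K_{t+1}=K_t$ unless timestep $t$ has an update ($Q_{t+1}\ne Q_t$) or an escape ($(s_t,a_t)\notin K_t$). Let $U_t$, the value of $\pi_t$ in the known state-action MDP, be the solution of*

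$$U_t(s)=\begin{cases}BU_t(s,\pi_t(s))&\text{if }(s,\pi_t(s))\in K_t,\\ V_t(s)&\text{otherwise.}\end{cases}$$

*Assume that, with probability at least $1-\delta$, we have $Q_t\ge Q^*-\epsilon$ and $V_t-U_t\le\epsilon$ for all $t$, and at most $\zeta$ updates and escapes occur. Then, with probability at least $1-2\delta$, at most $(H^2/\epsilon)\big(2\zeta+\ln(2/\delta)\big)$ timesteps have $W_t<V^*(s_t)-4\epsilon$.*

**Proof:** Each $U_t$ is the fixed point of a contraction of $[0,H]^S$, so Proposition 1 applies with $\eta=0$. Work on the event where its conclusion and the assumptions hold. We have $c_t=0$ unless timestep $t-1$ or $t$ has an update or an escape, so $\sum_tc_t\le2\zeta H$. Also $U_{t-1}\ge V^*-2\epsilon$, so every timestep being counted has $X_t>2\epsilon$. Dividing the bound of Proposition 1 by $2\epsilon$ finishes the proof. □

This removes the factor $\ln(1/(\epsilon(1-\gamma)))$ from the original bound. The additive dependence on $\ln(1/\delta)$ was obtained earlier by Li (2009).

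## 6 Conclusion

The PAC-MDP guarantees for RTDP-RMAX and RTDP-IE follow from the Bellman equation for the learner's own return and one supermartingale. The same inequality sharpens the guarantee for RTDP-IE and implies the general theorem on which the original analysis rested.
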